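\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\title{\bf Testing the Equality of Two Bayesian Networks with Unknown Graphs using Conditional Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-sample problem for Bayesian networks on $\{0,1\}^n$ of in-degree at most $d$, when the two graphs are unknown and may differ. For every pair of sample sizes, we determine the minimax Hellinger separation up to factors polynomial in $d$ and in the logarithm of the smaller sample size. With equal sizes, the sample complexity at separation $\varepsilon$ is
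$\widetilde\Theta(\min\{2^{3d/4}n/\varepsilon^2,\,2^{2d/3}(n/\varepsilon^2)^{4/3}\})$.
When one network is known, it is $\widetilde\Theta(2^{d/2}n/\varepsilon^2)$, in both Hellinger and total variation distance. Earlier tests for arbitrary graphs either learn the networks or use at least of order $n^2/\varepsilon^4$ observations. Our test learns conditional generators from the larger sample, contrasts generated and observed responses at the same parent values, and ends with unconditional two-sample tests. It succeeds even when the generators are too inaccurate to approximate either network.
\end{abstract}

\noindent{\it Keywords:} Bayesian Networks; Conditional Generators; Imbalanced Samples; Minimax Testing; Two-sample Testing.

\section{Introduction}

This paper asks how much data is needed to tell two Bayesian networks apart when nothing is known about their graphs beyond a bound on the in-degree. For $1\le d<n$, let $\cB_{n,d}$ be the set of distributions on $\{0,1\}^n$ that factorize as $P(x)=\prod_{i=1}^n p_i(x_i\mid x_{\pa_G(i)})$ for some directed acyclic graph (DAG) $G$ with at most $d$ parents per node. We observe independent i.i.d.\ samples $\mathbb{D}_1$ and $\mathbb{D}_2$, of sizes $m_1\ge m_2$, from $P_1,P_2\in\cB_{n,d}$, and we test
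\begin{equation}\label{problem}
H_0:P_1=P_2\qquad\text{against}\qquad H_1:H(P_1,P_2)\ge\varepsilon,
\end{equation}
where $H$ is the Hellinger distance. The two DAGs need not share a topological order.

Such comparisons arise, for example, when a gene network is studied under two conditions. The graph may be the very thing that changes, and the reference condition often has far more data. One can solve (\ref{problem}) by learning both networks, which takes $\widetilde O(2^dn/\varepsilon^2)$ observations. \citet{CDKS} asked when testing is cheaper than learning, and what its optimal cost is.

Earlier work on unknown graphs falls into three groups. (1) \emph{Restricted pairs of graphs.} \citet{DP} showed that $\widetilde O(2^{3d/4}n/\varepsilon^2)$ observations suffice if the networks have a common DAG, and they also treated two different trees. \citet{CDKS} gave a two-sample test that needs a known topological order. (2) \emph{Entropy-based tests.} \citet{CY} allowed arbitrary graphs when $P_1$ is known, with a bound that contains an additive term $n^2/\varepsilon^4$. Recently, \citet{CPSY} extended this approach to two unknown networks. These tests compare marginal entropies to accuracy of order $\varepsilon^2/n$, which takes of order $n^2/\varepsilon^4$ observations even for a single bit. (3) \emph{Lower bounds.} Order $n/\varepsilon^2$ is necessary for trees \citep{CDKS,DDK}, and \citet{BCY} obtained a lower bound of order $2^{d/2}n/\varepsilon^2$ for testing independence.

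Thus, in the range $2^d\le n/\varepsilon^2$, which includes every $d\le\log_2n$, we know of no earlier test for arbitrary graphs that improves on learning, even with $P_1$ known. We also know of no lower bound that accounts for the factor $2^{3d/4}n$, and no characterization for unequal sample sizes.

Our approach comes from a different problem. To compare two conditional distributions from imbalanced samples, \citet{ZWLL} learn a conditional generator on the larger sample, apply it to covariates from one part of the smaller sample, and finish with an unconditional classification test. We apply this idea to every node and every candidate parent set. Their analysis requires an accurate generator. At our sample sizes the generators are generally inaccurate, and most of our work goes into controlling the effect of their errors.

\subsection{Our contributions}

Put
\begin{equation}\label{psi}
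K=2^{d+1},\qquad \bar m_1=\frac{m_1}{\sqrt{\min(K,m_1)}},\qquad
\psi=n\sqrt{\frac{K}{m_2\min(m_2,\bar m_1)}}.
\end{equation}
We show that the smallest detectable value of $H^2(P_1,P_2)$ is $\min(1,\psi)$, up to factors polynomial in $d$ and $\log m_2$. This has three consequences. First, the term $n^2/\varepsilon^4$ is unnecessary, whether or not $P_1$ is known. Second, two arbitrary DAGs are no harder to handle than one common unknown DAG, and the bound of \citet{DP} is optimal in Hellinger distance when $2^d\le(n/\varepsilon^2)^4$. Third, we obtain the whole trade-off between the two sample sizes.

For example, let $2^d=n$ and fix a small $\varepsilon$. The best earlier upper bound is $\widetilde O(n^2)$. The sample complexity is in fact $\widetilde\Theta(n^{7/4})$ for two unknown networks and $\widetilde\Theta(n^{3/2})$ when one is known.

The results concern sample size. Our test enumerates DAGs, whereas the entropy-based tests run in polynomial time for fixed $d$.

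\subsection{Paper organization and notation}

Section \ref{sec:frame} motivates and outlines the procedure, and Section \ref{sec:test} specifies it. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses what remains open. All proofs are in the appendices.

We write $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, so that $H^2\le\TV\le\sqrt2H$. For a signed measure $Q$, let $Q(f)=\sum_xQ(x)f(x)$. The number $y$ truncated to $[-B,B]$ is $[y]_B$. The letter $C$ denotes absolute constants that may change from line to line, and $\asymp$ hides such constants. The notation $\widetilde\Theta$ hides factors polynomial in $d$ and $\log(n/\varepsilon)$.

A set $S\subseteq[n]$ is \emph{small} if $|S|\le d+1$. Its \emph{cells} are the events $\{x:x_S=z\}$. They form a partition $\cC(S)$ with at most $K$ members. A \emph{parent cell} of node $i$ is a cell of a set $S\not\ni i$ with $|S|\le d$.

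\section{Testing for the equality of two Bayesian networks}\label{sec:frame}

\subsection{Motivation}

Suppose that an oracle supplied the conditional law of each node given each candidate parent set, under both $P_1$ and $P_2$. Every pair of DAGs would then give a candidate for $\log(P_1/P_2)$, and the true pair would give the correct one. There are only $\exp\{O(nd\log n)\}$ pairs. We could truncate the candidates and try all of them as classifiers, using $O(nd\log n/\varepsilon^2)$ observations. We aim to imitate this test without the oracle.

\begin{Remark}
A global classifier is used because the distance need not be visible on small sets. Let $X_1$ be a fair bit, and let $X_2$ be a copy of $X_1$ flipped with probability $\gamma$. Let $X_3$ be a copy of $X_1$ under $P_1$, and of $X_2$ under $P_2$, flipped with probability $1/4$. Then $P_1,P_2\in\cB_{3,1}$ and $H^2(P_1,P_2)\asymp\gamma$, but all bivariate marginals are within squared Hellinger distance $O(\gamma^2)$.
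\end{Remark}

Estimated conditional laws cause two difficulties. First, a point $x$ may lie in many rare cells at once, and the estimated log-ratio at $x$ is then very inaccurate. We therefore give such points a small weight. Second, the estimate is biased on rare cells, and the weighted bias could cancel the signal. We choose the weight to be a product. This lets us express the effect of the bias through \emph{disjoint} rare events, so that any cancellation can be detected by a discrete two-sample test.

\subsection{The proposed procedure}

\begin{itemize}
\item {\bf Step 1 (Learning the generators).} From a pilot part of $\mathbb{D}_1$, learn a conditional generator for every node and every candidate parent set.
\item {\bf Step 2 (Comparing observed and generated responses).} Apply these generators to parent values in a training part of each sample. Use the differences between observed and generated responses to estimate the log-ratio for each pair of DAGs.
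\item {\bf Step 3 (Unconditional testing).} On the remaining data, run a classification test for each pair of DAGs, together with screening tests on cells and rare events. Reject $H_0$ if any test rejects.
\end{itemize}

\section{A classification-based test with tabular generators}\label{sec:test}

Let $m=\lfloor m_2/20\rfloor$, and let $M$ be the largest integer with $M\le m_1/2$ and $M\le m\sqrt{\min(K,M)}$. Set
\[
B=\sqrt{\min(K,M)},\qquad \rho=\sqrt{m/(BM)},\qquad \ell=(d+1)\log m.
\]
Then $m\le M\le mB$, $1\le B\le m$ and $\rho\le1$.

Reserve $M$ observations of $\mathbb{D}_1$ as the pilot. From the rest of each $\mathbb{D}_k$, $k=1,2$, take disjoint parts: a counting part of size $m$, a training part of size $4m$, a validation part of size $m$, and two screening parts of independent Poisson$(m)$ sizes. If the data run out at any stage, accept $H_0$.

\subsection{Learning and correcting the conditional generators}

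Let $N(c)$ be the pilot count of a cell $c$, and define
\[
\pi(c)=\frac{N(c)+\ell}{M},\qquad \delta(c)=\frac{\ell}{\ell+m\pi(c)},\qquad \sigma(c)=\pi(c)\delta(c).
\]
Thus $\delta(c)\in(0,1)$ measures how rare $c$ is. We write $\delta_S(x)$ for the value of $\delta$ at the cell of $S$ that contains $x$. The generator for node $i$ at a parent cell $a$ outputs $v\in\{0,1\}$ with probability
\[
q_i(v\mid a)=\frac{N(a\cap\{x_i=v\})+1}{N(a)+2}.
\]

Let $N_k(c)$ be the count of $c$ in the counting part of $\mathbb{D}_k$, and let $t_k(a)=N_k(a)\I\{N_k(a)\ge9\ell\}$. Take the first $t=t_k(a)$ training observations of $\mathbb{D}_k$ that lie in $a$, and generate an independent response from $q_i(\cdot\mid a)$ for each. Let $W$ be the number of these observations whose $i$th coordinate is $v$, and let $\widehat W$ be the number of generated responses equal to $v$. Define
\begin{equation}\label{score}
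f_k(i,a,v)=\log q_i(v\mid a)+\frac{W-\widehat W}{1+t\,q_i(v\mid a)}.
\end{equation}
This is a regularized one-step estimate of the conditional log-probability under $P_k$. As in \citet{CDKS}, fixing the number of responses in advance makes the estimates at different nodes of the true graph independent.

\subsection{The classification test}

For a DAG $G$, let $a_i^G(x)$ be the cell of $\pa_G(i)$ that contains $x$. For each pair $(G,G')$ of DAGs of in-degree at most $d$, put $S_i=\{i\}\cup\pa_G(i)$ and $S_{n+i}=\{i\}\cup\pa_{G'}(i)$, and define
\begin{gather*}
\widehat F(x)=\sum_{i=1}^n\big\{f_1(i,a_i^G(x),x_i)-f_2(i,a_i^{G'}(x),x_i)\big\},\\
w(x)=\prod_{j=1}^{2n}\{1-\rho\,\delta_{S_j}(x)\},\qquad h(x)=w(x)\,[\widehat F(x)]_{2B}.
\end{gather*}
Let $X_{k,1},\dots,X_{k,m}$ be the validation part of $\mathbb{D}_k$, and set $\Lambda_i=h(X_{1,i})-h(X_{2,i})$. We reject if, for some pair $(G,G')$,
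\begin{equation}\label{class}
\sum_{i=1}^m\Lambda_i>\Big(6n\ell\sum_{i=1}^m\Lambda_i^2\Big)^{1/2}.
\end{equation}
For classification tests in unstructured problems, see \citet{GHP}.

\subsection{The screening tests}

Below, $Y_k$ and $Y_k'$ denote counts in the two screening parts of $\mathbb{D}_k$.

\begin{itemize}
\item[(T1)] Reject if $|\sqrt{N_1(c)}-\sqrt{N_2(c)}|>2\sqrt\ell$ for some cell $c$.
\item[(T2)] Assign the screening observations independently and uniformly to $J=\lceil8\ell\rceil$ batches. For each small set $S$, compute within each batch
\[
T_S=\sum_{c\in\cC(S)}\frac{\{Y_1(c)-Y_2(c)\}\{Y_1'(c)-Y_2'(c)\}}{(m/J)\,\pi(c)}.
\]
Reject if, for some $S$, more than half of these values exceed $8B$.
\item[(T3)] Let $\cT=(S_1,\dots,S_s)$ be any list of small sets, with $1\le s\le2n$ and repetitions allowed. For each screening observation $x$, flag each $j\in[s]$ independently with probability $\delta_{S_j}(x)$. If exactly one index $j$ is flagged, give $x$ the label $(j,c)$, where $x\in c\in\cC(S_j)$. Otherwise discard $x$. With $\varphi(y,y')=(y-y')/(y+y')$ and $\varphi(0,0)=0$, compute
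\[
T_\cT=\sum_{(j,c)}\frac{\varphi(Y_1(j,c),Y_2(j,c))\,\varphi(Y_1'(j,c),Y_2'(j,c))}{m\,\sigma(c)}.
\]
Reject if $T_\cT>7s\ell B$ for some list $\cT$.
\end{itemize}

These are weighted quadratic statistics in the spirit of \citet{CDVV} and \citet{DK}. The labels in (T3) are the disjoint rare events mentioned in Section \ref{sec:frame}.

\section{Theoretical properties}\label{sec:theory}

\subsection{Level and power of the test}

\begin{theorem}[Nonasymptotic upper bound]\label{upper}
Let $L=(d+1)\log(2m_2)$. There is an absolute constant $C_0$ such that, whenever $C_0L^5\psi\le1$, the test of Section \ref{sec:test} has the following properties.
\begin{itemize}
\item[(1)] If $P_1=P_2$, it rejects with probability at most $0.01$.
\item[(2)] If $P_1,P_2\in\cB_{n,d}$ and $H^2(P_1,P_2)\ge C_0L^5\psi$, it rejects with probability at least $0.8$.
\end{itemize}
\end{theorem}

No positivity or faithfulness condition is imposed. Part (1) holds for every distribution on $\{0,1\}^n$.

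\subsection{Minimax optimality}

\begin{theorem}[Minimax lower bound]\label{lower}
There is an absolute constant $c_0>0$ such that, if $\varepsilon^2\le c_0\min(1,\psi/d)$, no test for (\ref{problem}) has both error probabilities at most $1/3$. This remains true if the networks are promised to have a common unknown DAG. If $\varepsilon^2\le c_0\min\{1,n\sqrt K/(dm_2)\}$, it remains true when $P_1$ is known to be uniform and the alternative is $\TV(P_1,P_2)\ge\varepsilon$.
\end{theorem}

For $m_1=m_2$ we have $\psi=n\min(K^{3/4}/m_2,K^{1/2}/m_2^{3/4})$. A known $P_1$ can be sampled $m_2^2$ times, which gives $\psi=n\sqrt K/m_2$. Together with $H^2\le\TV\le\sqrt2H$, the theorems therefore give the following.

\begin{corollary}[Sample complexity]\label{cor}
Let $\varepsilon$ be below a sufficiently small absolute constant, and require both error probabilities to be at most $1/3$.
\begin{itemize}
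\item[(1)] With $m_1=m_2$, the sample complexity of (\ref{problem}) is
\[
\widetilde\Theta\Big(\min\Big\{\frac{2^{3d/4}n}{\varepsilon^2},\ \frac{2^{2d/3}n^{4/3}}{\varepsilon^{8/3}}\Big\}\Big).
\]
The upper bound also holds in total variation, where it is tight for each fixed $\varepsilon$.
\item[(2)] With $P_1$ known, the sample complexity is $\widetilde\Theta(2^{d/2}n/\varepsilon^2)$, in both Hellinger and total variation distance.
\end{itemize}
\end{corollary}

\begin{Remark}
When $m_1\ge K$, the condition $\psi\le\varepsilon^2$ reads $m_2\ge\sqrt K\,n/\varepsilon^2$ and $m_1m_2\ge K^{3/2}n^2/\varepsilon^4$. Enlarging $\mathbb{D}_1$ by a given factor therefore reduces the required size of $\mathbb{D}_2$ by the same factor. The gain stops at $m_1=Kn/\varepsilon^2$, which is about the size needed to learn $P_1$.
\end{Remark}

\section{Discussion}\label{sec:disc}

We have found the minimax Hellinger separation for two Bayesian networks with arbitrary unknown graphs and arbitrary sample sizes. The proof shows that conditional generators are useful for testing before they become accurate, because any bias that could hide a difference is itself detectable.

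Three questions remain. (1) \emph{Computation.} We do not know whether these rates can be attained in time $(n/\varepsilon)^{O(d)}$. (2) \emph{Total variation.} For two unknown networks, we have not determined the dependence on $\varepsilon$ in total variation as $\varepsilon\to0$. (3) \emph{Lower-order factors.} We have not optimized the factor $dL^5$ between the two bounds. Consequently, our bound improves on learning only once $2^d$ exceeds a fixed power of $\log(n/\varepsilon)$.

\appendix
\section{Proof of Theorem \ref{upper}}

Write $\Delta=P_1-P_2$, $R=P_1+P_2$ and $H=H(P_1,P_2)$. We use the elementary bounds
\begin{equation}\label{tri}
2H^2\le\sum_x\Delta(x)^2/R(x)\le4H^2.
\end{equation}
No constant $C$ below depends on $C_0$.

Set $\psi_0=n\sqrt{KB/(Mm)}$ and $\theta=\ell^5\psi_0$. The map $y\mapsto y/\sqrt{\min(K,y)}$ is increasing, and it at most doubles when $y$ doubles. The maximality of $M$ thus gives $\min(m_2,\bar m_1)\le CM/B$, so $\theta\le CL^5\psi$. Since $K\ge B^2$ and $M\le mB$,
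\begin{equation}\label{par}
\psi_0\ \ge\ \frac{nB^{3/2}}{\sqrt{Mm}}\ =\ \frac{\rho nB^2}{m}\ =\ \frac{nB}{\rho M}\ \ge\ \frac{nB}{m}.
\end{equation}
For large $C_0$, the assumption $C_0L^5\psi\le1$ implies $m\ge10^4n$. The total number of cells is then at most $(2n+1)^{d+1}\le10^{-4}e^\ell$. The Poisson sizes exceed the available data with probability at most $4/m$. This can only turn a rejection into an acceptance, so we analyze the test with unlimited screening data.

The Chernoff bound and the inequality $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(y'))\ge(\sqrt y-\sqrt{y'})^2$ show that every binomial variable $Y$ satisfies
\begin{equation}\label{bin}
\Pr\big(|\sqrt Y-\sqrt{\E Y}|>\sqrt\ell\big)\le2e^{-\ell}.
\end{equation}
Let $\cE$ be the event that $|\sqrt Y-\sqrt{\E Y}|\le\sqrt\ell$ for all the counts $N(c)$, $N_1(c)$ and $N_2(c)$. Then $\Pr(\cE)\ge0.999$. From now on we condition on the pilot and the counting parts, and we assume $\cE$. For every cell,
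\begin{equation}\label{pilot}
P_1(c)\le2\pi(c),\qquad \frac{\ell}{M}\le\pi(c)\le2P_1(c)+\frac{3\ell}{M},\qquad \sigma(c)\ge\frac{\ell}{2M}.
\end{equation}

\subsection{The screening tests and the level}

In (T3), the label $(j,c)$ has probability
\[
P_k^\cT(j,c)=P_k\Big(\I_c\,\delta_{S_j}\prod_{j'\ne j}(1-\delta_{S_{j'}})\Big)\le P_k(c)\delta(c).
\]
Define $\Delta^\cT$ and $R^\cT$ accordingly. Let $\zeta=C_1\ell^3B/m$ for a large absolute constant $C_1$, and consider the following conditions.
\begin{itemize}
\item[(S1)] $|\sqrt{P_1(c)}-\sqrt{P_2(c)}|\le4\sqrt{\ell/m}$ for every cell $c$.
\item[(S2)] $\chi_S:=\sum_{c\in\cC(S)}\Delta(c)^2/\pi(c)\le\zeta$ for every small set $S$.
\item[(S3)] $\chi_\cT:=\sum_{(j,c)}\Delta^\cT(j,c)^2/\sigma(c)\le s\zeta$ for every list $\cT$ of length $s\le2n$.
\end{itemize}
By (\ref{pilot}) and $m\le M$, condition (S1) implies
\begin{equation}\label{delta}
\delta(c)\asymp\frac{\ell}{\ell+mP_k(c)}\quad(k=1,2),\qquad R(c)\delta(c)\le\frac{C\ell}{m}.
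\end{equation}

\begin{lemma}\label{screen}
If $P_1=P_2$, the screening tests reject with probability at most $0.001$. If one of (S1)--(S3) fails, they reject with probability at least $0.9$.
\end{lemma}

\begin{proof}
On $\cE$, test (T1) accepts if $P_1=P_2$ and rejects if (S1) fails. We may therefore assume (S1). All counts entering any single value of $T_S$ or $T_\cT$ are independent Poisson variables.

\emph{Test (T2).} With $m'=m/J$, direct calculation gives
\[
\E T_S=m'\chi_S,\qquad \Var\,T_S=\sum_c\frac{R(c)^2}{\pi(c)^2}+2m'\sum_c\frac{R(c)\Delta(c)^2}{\pi(c)^2}.
\]
By (\ref{pilot}), $\sum_cP_1(c)^2/\pi(c)^2\le\min(4K,2M)\le4B^2$. Under $H_0$ the variance is at most $16B^2$, so $T_S>8B$ has probability at most $1/4$. By Hoeffding's inequality, more than half of the batches exceed $8B$ with probability at most $e^{-J/8}\le e^{-\ell}$. The union over $S$ has probability at most $10^{-4}$.

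In general, $R(c)\le2P_1(c)+|\Delta(c)|$, and (S1) gives $R(c)/\pi(c)\le CM/m$. Hence $\Var\,T_S\le CB^2+CM\chi_S$. If $\chi_S>\zeta$, then $\E T_S\ge C_1B/9$, and $M\le mB$ gives $\Var\,T_S\le(C/C_1)(\E T_S)^2$. For large $C_1$, each batch exceeds $8B$ with probability at least $0.99$, so (T2) rejects with probability at least $0.9$.

\emph{Test (T3).} Let $Y,Y'$ be independent Poisson variables with means $y,y'$, and put $\lambda=y+y'$. Conditioning on $Y+Y'$ gives
\[
\E\varphi(Y,Y')=(y-y')\frac{1-e^{-\lambda}}{\lambda},\qquad \E\varphi(Y,Y')^2\le\lambda.
\]
Here $(1-e^{-\lambda})/\lambda\ge1/(1+\lambda)$, and $\lambda=mR^\cT(j,c)\le C\ell$ by (\ref{delta}). Also, $P_1^\cT\le2\sigma$ has total mass at most one, so $\sum(P_1^\cT/\sigma)^2\le4sB^2$. It follows that
\[
\E T_\cT\ge\frac{m\chi_\cT}{C\ell^2},\qquad
\Var\,T_\cT\le\sum(R^\cT/\sigma)^2\le32sB^2+\frac{4M\chi_\cT}{\ell}.
\]
If $\chi_\cT>s\zeta$, then $\E T_\cT\ge C_1s\ell B/C$ and $\Var\,T_\cT\le(C/C_1)(\E T_\cT)^2$. For large $C_1$, test (T3) rejects with probability at least $0.9$.

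Under $H_0$, the summands of $T_\cT$ are centered and bounded by $2M/(m\ell)\le2B/\ell$. Their variances sum to at most $16sB^2$. Bernstein's inequality gives
\[
T_\cT\le sB\sqrt{32\ell}+\tfrac43sB\le7s\ell B
\]
except with probability $e^{-s\ell}$. There are at most $(10^{-4}e^\ell)^s$ lists of length $s$, and a union bound completes the proof.
\end{proof}

Under $H_0$ and given $h$, the variables $\Lambda_i$ are independent and symmetric. Conditioning on their absolute values and applying Hoeffding's inequality shows that (\ref{class}) has probability at most $e^{-3n\ell}$. There are at most $e^{2n\ell}$ pairs of DAGs. Together with Lemma \ref{screen}, this proves part (1).

For part (2), Lemma \ref{screen} allows us to assume (S1)--(S3). It suffices to analyze the classifier for the true pair $(G,G')$, where $P_1$ factorizes over $G$ and $P_2$ over $G'$.

\subsection{The error of the estimated log-ratio}

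By (\ref{bin}), with probability at least $0.999$, the square root of the training count of every parent cell $a$ is at least
\[
2\sqrt{mP_k(a)}-\sqrt\ell\ge2\sqrt{N_k(a)}-3\sqrt\ell.
\]
On this event each count is at least $t_k(a)$, so the training data do not run out.

We may generate the training part of $\mathbb{D}_k$ as follows. For each node and each value of its true parents, prepare an independent infinite i.i.d.\ sequence with the corresponding conditional law. Build each observation in topological order, always taking the next unread entry of the appropriate sequence. On the event above, the responses in (\ref{score}) are the first $t_k(a)$ entries of that sequence. We analyze the estimates defined by these entries, at a cost of $0.001$ in probability. They are independent across different triples $(k,i,a)$.

Let $\tau=m^{-4}$. Define $\widetilde P_k$ by replacing each factor $p$ in the factorization of $P_k$ by $\max(p,\tau)$. Then
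\begin{equation}\label{tilde}
\widetilde P_k\ge P_k,\qquad \|\widetilde P_k-P_k\|_1\le(1+\tau)^n-1\le2m^{-3}.
\end{equation}
Put $F=\log(\widetilde P_1/\widetilde P_2)$ and $Z=\widehat F-F=\sum_{j=1}^{2n}Z_j$. Here $j$ corresponds to a pair $(k,i)$, and $Z_j$ is constant on each cell $c=a\cap\{x_i=v\}$ of $S_j$. On that cell, let $p$ be the true conditional probability, so that $P_k(c)=P_k(a)p$. Let $q=q_i(v\mid a)$ and $t=t_k(a)$. Then $Z_j=\pm\{f_k(i,a,v)-\log\max(p,\tau)\}$. Define
\[
b_j=\E Z_j,\qquad u_j=\frac{|\sqrt p-\sqrt q|}{\sqrt p+\sqrt q},\qquad \delta_j=\delta_{S_j}.
\]

\begin{lemma}\label{local}
For every $j$, we have $R(u_j^2)\le C\ell^3B^2/M$. Moreover, pointwise,
\[
|b_j|\le C\ell\sqrt{\delta_j}\,u_j,\qquad \Var\,Z_j\le C\ell\delta_j.
\]
\end{lemma}

\begin{proof}
Let $\omega(c)=(\sqrt{P_1(c)}-\sqrt{P_2(c)})^2+\ell/M$. Write $q=\hat P(c)/\hat P(a)$, where $\hat P(c)=(N(c)+1)/M$ and $\hat P(a)=(N(a)+2)/M$. On $\cE$,
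\begin{align*}
\sqrt{P_k(a)}\,|\sqrt p-\sqrt q|
&\le\Big|\sqrt{P_k(c)}-\sqrt{\hat P(c)}\Big|+\sqrt q\,\Big|\sqrt{\hat P(a)}-\sqrt{P_k(a)}\Big|\\
&\le C\sqrt{\omega(c)+\omega(a)}.
\end{align*}
Since $R(c)\le3P_k(c)+2\omega(c)$ and $u_j\le1$, this yields
\begin{equation}\label{u}
R(c)u_j(c)^2\le C\{\omega(c)+\omega(a)\}.
\end{equation}
Treating $R(c)\le\ell/M$ and $R(c)>\ell/M$ separately, we get from (\ref{pilot}) that $\omega(c)\le5\Delta(c)^2/\pi(c)+2\ell/M$. Sum (\ref{u}) over $c$, and apply (S2) to $S_j$ and to the parent set. As $\zeta\le C\ell^3B^2/M$,
\[
R(u_j^2)\le\min(2,C\ell^3K/M)\le C\ell^3B^2/M.
\]

Next, (S1) gives $\omega\le17\ell/m$, so (\ref{u}) and (\ref{delta}) imply $u_j^2\le C\delta_j$. On $\cE$, either $t=0$ and $mP_k(a)\le16\ell$, or $t\asymp mP_k(a)$. In both cases $1/(1+tp)\le C\delta_j$ and $tp\le CmP_k(c)$. From (\ref{score}),
\[
|b_j|=\Big|\frac{t(p-q)}{1+tq}-\log\frac{\max(p,\tau)}{q}\Big|,\qquad
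\Var\,Z_j\le\frac{t(p+q)}{(1+tq)^2}.
\]
Note that $q\ge1/(m^2+2)\ge4\tau$.

If $u_j\le1/3$, then $y=p/q\in[1/4,4]$, $p\ge\tau$ and $|y-1|\le Cu_j$. Therefore
\[
|b_j|\le|y-1-\log y|+\frac{|y-1|}{1+tq}\le C(u_j^2+u_j\delta_j)\le C\sqrt{\delta_j}\,u_j,
\]
and $\Var\,Z_j\le5/(1+tq)\le C\delta_j$.

If $u_j>1/3$, then $\delta_j\ge1/C$, so $tp\le C\ell$. Both $|b_j|$ and $\Var\,Z_j$ are then at most $1+tp+\log(1/\tau)\le C\ell$, which is again the required bound.
\end{proof}

The next lemma is the main step. The weighted error $wZ$ may be large, but it has nearly the same mean under the two networks.

\begin{lemma}\label{global}
With expectations taken over the training parts and the generated responses,
\begin{gather*}
R(1-w)\le C\theta,\qquad \E R(wZ^2)\le CB\theta,\\
|\E\Delta(wZ)|\le C\theta,\qquad \Var\,\Delta(wZ)\le C\theta H^2.
\end{gather*}
\end{lemma}

\begin{proof}
Let $D=\sum_j\delta_j$. By (\ref{delta}), $R(\delta_j)\le\min(2,CK\ell/m)$, so $R(D)\le Cn\ell B^2/m$. The first claim follows from $1-w\le\rho D$ and (\ref{par}).

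For fixed $x$, the variables $Z_j(x)$ are independent. Lemma \ref{local} and the Cauchy--Schwarz inequality give $\E Z^2\le C\ell D+C\ell^2D\sum_ju_j^2$. Since $wD\le De^{-\rho D}\le1/\rho$, (\ref{par}) gives
\[
\E R(wZ^2)\le\frac{Cn\ell^2B^2}{m}+\frac{Cn\ell^5B^2}{\rho M}\le CB\theta.
\]

For the third claim, let $I$ contain each $j\in[2n]$ independently with probability $\rho$, and let $\cT_I=(S_j)_{j\in I}$. Put $\beta_j=b_j(1-\rho\delta_j)/\delta_j$, which is constant on the cells of $S_j$. Pointwise,
\[
wb_j=\beta_j\delta_j\prod_{j'\ne j}(1-\rho\delta_{j'})
=\frac1\rho\,\E_I\Big[\I\{j\in I\}\,\beta_j\delta_j\prod_{j'\in I\setminus\{j\}}(1-\delta_{j'})\Big].
\]
Summing over $j$ and integrating against $\Delta$, we obtain
\begin{equation}\label{key}
\E\Delta(wZ)=\frac1\rho\,\E_I\sum_{j\in I}\sum_{c\in\cC(S_j)}\beta_j(c)\,\Delta^{\cT_I}(j,c).
\end{equation}
By Lemma \ref{local} and (\ref{pilot}),
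\[
\sum_c\sigma(c)\beta_j(c)^2\le C\ell^2\sum_c\pi(c)u_j(c)^2\le C\ell^2\{R(u_j^2)+K\ell/M\}\le C\ell^5K/M.
\]
By the Cauchy--Schwarz inequality and (S3), the double sum in (\ref{key}) has absolute value at most $C|I|(\ell^5K\zeta/M)^{1/2}\le C|I|\ell^4\psi_0/n$. The third claim follows because $\E|I|=2n\rho$.

Finally, $\Delta(wZ)=\sum_j\sum_cZ_j(c)\Delta(w\I_c)$. The variables $Z_j(c)$ are independent, except within the pairs that share $j$ and a parent cell. Also, $\Delta(w\I_c)^2\le R(c)\sum_{x\in c}\Delta(x)^2/R(x)$. Lemma \ref{local}, (\ref{delta}), (\ref{tri}) and (\ref{par}) now give
\[
\Var\,\Delta(wZ)\le C\ell\sum_j\sum_c\delta(c)R(c)\sum_{x\in c}\frac{\Delta(x)^2}{R(x)}\le\frac{Cn\ell^2H^2}{m}\le C\theta H^2.\qedhere
\]
\end{proof}

\subsection{The power of the classification test}

In part (2) we have $\theta\le(C/C_0)H^2$. By Lemma \ref{global} and the inequalities of Markov and Chebyshev, with probability at least $0.98$,
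\begin{equation}\label{good}
R(wZ^2)\le CB\theta,\qquad |\Delta(wZ)|\le C\theta+CH\sqrt\theta.
\end{equation}
Fix a realization for which (\ref{good}) holds.

Let $Z'=[Z]_B$ and $g=[F+Z']_{2B}-Z'$. Then $g$ is $F$ truncated to an interval that contains $[-1,1]$ and lies within $[-3B,3B]$. So $g$ has the sign of $F$, and
\[
\min(|F|,1)\le|g|\le3B\min(|F|,1).
\]
Because $y\mapsto y-[y]_{2B}$ is $1$-Lipschitz, we can write
\begin{equation}\label{dec}
h=w(g+Z+\xi),\qquad |\xi|\le|Z-Z'|\le\min(|Z|,Z^2/B).
\end{equation}

Define $\mu=(\widetilde P_1-\widetilde P_2)(wg)=\sum_x|\widetilde P_1-\widetilde P_2|\,w|g|$. The ratio $|\widetilde P_1-\widetilde P_2|/(\widetilde P_1+\widetilde P_2)$ equals $\tanh(|F|/2)$, which lies between $0.4\min(|F|,1)$ and $\min(|F|,1)$. Consequently,
\[
R(wg^2)\le8B\mu,\qquad \mu\ge\sum_xw\,\frac{(\widetilde P_1-\widetilde P_2)^2}{\widetilde P_1+\widetilde P_2}.
\]
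The function $(y-y')^2/(y+y')$ is $3$-Lipschitz in each nonnegative argument. Using (\ref{tilde}), (\ref{tri}), Lemma \ref{global} and $\theta\ge B/m$, we find for large $C_0$ that
\[
\mu\ge2H^2-R(1-w)-12m^{-3}\ge2H^2-C\theta\ge H^2.
\]
By (\ref{tilde}), $\Delta(wg)\ge\mu-12Bm^{-3}$. It now follows from (\ref{good}) and (\ref{dec}) that
\[
\Delta(h)\ge\mu-C\theta-CH\sqrt\theta\ge\mu/2,\qquad
R(h^2)\le2R(wg^2)+8R(wZ^2)\le CB\mu.
\]

Each $\Lambda_i$ therefore has mean at least $\mu/2$ and second moment at most $CB\mu$. With probability at least $0.98$,
\[
\sum_i\Lambda_i\ge m\mu/2-C\sqrt{mB\mu},\qquad \sum_i\Lambda_i^2\le CmB\mu.
\]
By (\ref{par}), $m\mu\ge mH^2\ge(C_0/C)\,n\ell B$. So (\ref{class}) holds when $C_0$ is large. Adding the failure probabilities proves part (2).\qed

\section{Proof of Theorem \ref{lower}}

We combine three known devices: a hidden matching \citep{CDKS,DDK}, address bits \citep{BCY}, and heavy symbols that conceal light ones \citep{DK}. The second-moment calculation in the next lemma is familiar from the broken sample problem \citep{BH}.

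\begin{lemma}\label{shuffle}
Let $(\mathbf Z_g,\mathbf V_g)$, $g\in[r]$, be i.i.d.\ pairs on a finite set. Suppose that the law of one pair has $\chi^2$-divergence $\kappa<1$ from the product of its marginals. After a uniformly random permutation of $\mathbf V_1,\dots,\mathbf V_r$, the joint law has $\chi^2$-divergence at most $\kappa/(1-\kappa)$ from the product of all $2r$ marginals.
\end{lemma}

\begin{proof}
Regard the density $\Gamma$ of one pair, relative to the product of its marginals, as an integral operator. It has the singular value $1$, attained by constants, and the squares of its other singular values sum to $\kappa$. The second moment of the likelihood ratio is $\E\prod_{\mathcal O}\mathrm{tr}\{(\Gamma\Gamma^*)^{|\mathcal O|}\}$, where $\mathcal O$ runs over the cycles of a uniform permutation. This is at most
\[
\E\prod_{\mathcal O}(1+\kappa^{|\mathcal O|})
=\sum_{I\subseteq[r]}\kappa^{|I|}\Pr(I\text{ is invariant})
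=\sum_{I\subseteq[r]}\frac{\kappa^{|I|}}{\binom r{|I|}}\le\frac1{1-\kappa}.\qedhere
\]
\end{proof}

\paragraph{The common structure.}
Let $r=\lfloor n/(d+1)\rfloor\ge n/(4d)$. Use $r$ independent blocks of $d$ bits and $r$ further bits, called children. Set the remaining bits to zero. Each block encodes an address $A$ in $d-1$ bits and an independent fair sign $U$ in its last bit. We also view the children as signs.

Under $P_1$, the children are fair and independent of everything else. Under the null prior, $P_2=P_1$. Under the alternative prior, $P_2$ has the same block laws as $P_1$, but a uniformly random matching assigns to each block a child $V$ with
\[
\E(V\mid A=a,U)=\gamma_a\,\iota_a\,U.
\]
The $\iota_a$ are independent fair signs, and the $\gamma_a\in[0,1]$ are specified below. These parameters and the law of $A$ are drawn once, independently for each block. Both networks factorize over the DAG that is complete within each block and joins each block to its child. This DAG has in-degree $d$.

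Let $\mathbf Z_g$ collect the values of block $g$ in both samples, and let $\mathbf V_g$ collect the values of its child in $\mathbb{D}_2$. Because $U$ is fair, $\mathbf V_g$ is uniform. The null prior therefore gives exactly the product law in Lemma \ref{shuffle}. If $\kappa\le0.04$, the two laws of the data are within total variation distance $0.11$. If also the required separation has prior probability at least $0.98$, then the two worst-case error probabilities of any test sum to more than $2/3$.

\paragraph{First construction.}
Let $A$ be uniform on $k=2^{d-1}$ values, and let $\gamma_a=\gamma$, where $\gamma^2=\frac14\min(1/r,\sqrt k/m_2)$. In this construction, make the unused bits fair instead of zero, so that $P_1$ is uniform. With $\iota'$ an independent copy of $\iota$,
\[
1+\kappa=\E\big(1+\gamma^2\langle\iota,\iota'\rangle/k\big)^{m_2}\le\exp\{m_2^2\gamma^4/(2k)\}\le e^{1/32}<1.04.
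\]
In one observation, the $r$ signs $\iota_AUV$ are i.i.d., with mean $0$ under $P_1$ and mean $\gamma$ under $P_2$. Let $\Sigma$ be their sum, and let $y=r^{-1/2}$. The mean of $\sin(y\Sigma)$ is zero under $P_1$, and it is the imaginary part of $(\cos y+\mathrm{i}\gamma\sin y)^r$ under $P_2$. This complex number has modulus at least $1/2$ and argument in $[\gamma\sqrt r/2,2\gamma\sqrt r]\subseteq[0,1]$. Hence
\begin{equation}\label{first}
2H^2(P_1,P_2)\ge\TV(P_1,P_2)^2\ge\frac{r\gamma^2}{C}\ge\frac1C\min\Big\{1,\frac{n\sqrt K}{dm_2}\Big\}.
\end{equation}
This proves the last assertion of the theorem.

\paragraph{Second construction.}
If $d\le10$, then $\bar m_1\ge m_2/C$, and (\ref{first}) proves the whole theorem. Otherwise let $k=2^{d-1}-1>1000$ and $\bar m=m_1/\sqrt{\min(k,m_1)}\asymp\bar m_1$. If $\bar m>m_2$, then (\ref{first}) again suffices. So assume $\bar m\le m_2$. For a small absolute constant $c_1\le1/2$, put
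\[
\alpha=\min\Big\{1,c_1\sqrt{\frac{k}{m_2\bar m}}\Big\},\qquad
\varpi=\min\Big(\frac12,\frac{m_1}{k}\Big),\qquad \lambda=\frac{\alpha m_1}{k}.
\]
Since $m_1^2/k\le\bar m^2$, we have $\lambda^2\le c_1^2\bar m/m_2\le1/4$. Also $\lambda\le m_1/k$, so $\lambda\le\varpi$.

Each address $a\in[k]$ is independently \emph{heavy} with probability $\varpi$ and \emph{light} otherwise. Its weight $\nu_a$ is $1/m_1$ if it is heavy and $\alpha/k$ if it is light. The remaining address $0$ has weight one. The law of $A$ is proportional to the weights. Set $\gamma_a=1$ at light addresses and $\gamma_a=0$ at all others.

\emph{Separation.} By the inequalities of Chebyshev and Markov, with probability at least $0.99$ a block has at least $k/4$ light addresses and total heavy weight at most $200$. Its probability $p_g$ of producing a light address is then at least $\alpha/1000$. With probability at least $0.98$, this holds for at least half of the blocks. In that case,
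\[
H^2(P_1,P_2)=1-\prod_{g=1}^r\{1-(1-2^{-1/2})p_g\}\ge\frac{\min(1,r\alpha)}{C}\ge\frac{\min(1,\psi/d)}{C}.
\]

\emph{Bound on $\kappa$.} Fix one block, and let $n_a$ be the count of address $a$ in $\mathbb{D}_2$. Changing $a$ from light to heavy multiplies the total weight by at most $1+1/m_1$. Given $\mathbf Z$ and the types of all other addresses, the odds that $a$ is light are therefore at most
\[
\varpi^{-1}\lambda^{n_a}(1+1/m_1)^{m_1+m_2}\le e^2\lambda^{n_a}/\varpi=:o_a.
\]
So, given $\mathbf Z$, all addresses in a set $I\subseteq[k]$ are light with probability at most $\prod_{a\in I}o_a$.

For a set $T$ of observations in $\mathbb{D}_2$, consider the Fourier coefficient $\E(\prod_{i\in T}U_iV_i\mid\mathbf Z)$. It vanishes unless every address occurs an even number of times in $T$. In that case, it equals the conditional probability that all the addresses occurring in $T$ are light. By Parseval's identity and $2\lambda^2\le1$,
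\[
1+\kappa\le\E\prod_{a\in[k]:\,n_a\ge2}(1+2^{n_a}o_a^2)\le\E\prod_{a\in[k]}(1+z\,\I\{n_a\ge2\}),\qquad z=\frac{4e^4\lambda^4}{\varpi^2}.
\]
Given the types, a union bound over disjoint pairs of observations shows that $n_a\ge2$ for all $a\in I$ with probability at most $\prod_{a\in I}m_2^2\nu_a^2$. The types are independent, and $\E\nu_a^2\le(\varpi+\lambda^2)/m_1^2\le2\varpi/m_1^2$. Expanding the product and using $k\varpi\ge\min(k,m_1)/2$, we get
\[
\log(1+\kappa)\le\frac{2zk\varpi m_2^2}{m_1^2}\le\frac{C\alpha^4m_2^2\bar m^2}{k^2}\le Cc_1^4.
\]
For small $c_1$ this gives $\kappa\le0.04$, which completes the proof.\qed

\end{document}
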